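# Dynamic off-the-grid tracking of flocks with the Reeds-Shepp metric: a critical turning radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertrand and Laville lift the tracking of moving point sources to the space of positions and orientations, so that crossing trajectories can be told apart. We ask what the lift does when nothing crosses. Our test case is a *flock*: finitely many sources in rigid translation along one path, observed without blur or noise. The unlifted Benamou-Brenier energy always links such sources correctly. For the lifted energy, we prove that the correct linking is optimal for all flocks if and only if the action touches its convex envelope at the path. Otherwise every sufficiently dense flock is mistracked. The transition occurs at the turning radius
$$R_c=\frac{\pi\xi}{2\sqrt{1-\varepsilon^2}},$$
where $\varepsilon$ and $\xi$ are the parameters of the relaxed Reeds-Shepp metric. Above $R_c$, for slowly varying curvature that vanishes at both ends, recovery is exact at a frame rate that depends neither on the number of sources nor on their separation. Below $R_c$, we compute the limiting cost per turn on circles with elliptic integrals, and show that the velocity error can be comparable to the speed itself.

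## 1. Introduction and contributions

Dynamic off-the-grid methods reconstruct a measure on curves from a stack of images, with the kinetic energy as regulariser [4, 5, 11]. This regulariser tends to turn a crossing into two curves that bounce off each other. To avoid this, Bertrand and Laville [2] give each curve a hidden orientation and use the action of the relaxed Reeds-Shepp metric [10]. They prove a $\Gamma$-convergence result for discretisations of the curves, and they untangle two or three sources in numerical experiments.

The intended application, ultrasound localisation microscopy, involves many bubbles carried by the same flow. It is therefore natural to ask whether the lift preserves what the unlifted method already gets right. The simplest collective motion is a rigid translation, and the unlifted method recovers it at any density, by Jensen's inequality. The lifted problem is still convex in the measure, but its cost is no longer convex in the curve, so this argument is lost.

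We are not aware of published work on this question. The nearest results concern other problems:

- Chambolle and Pock [7] show that a roto-translational convex relaxation of static curvature energies is tight on smooth sets.
- Bon, Pai, Bellaard, Mula and Duits [3] observe that group translations need not be optimal transport maps. They have two marginals, with prescribed orientations.
- Translation-invariant multi-marginal costs with convexity properties are studied in [13], and optimal transport is used for particle velocimetry in [14].

Our threshold resembles Brenier's [6], beyond which the rigid rotation of a disc stops minimising the action among generalised incompressible flows.

Some of our tools are borrowed. The cyclic relabellings of Section 3 come from the theory of $c$-cyclical monotonicity, see [9]. The scalar functional of Sections 4 and 5 reduces, on a circle, to the commensurate-incommensurate model of Frank and van der Merwe [12], which also describes the unwinding of a cholesteric helix [8]. The kink profile, the factor $\pi/2$ and the elliptic integrals are classical for that model. Our contribution is to reduce the tracking problem to this functional, and to treat variable curvature and finitely many frames.

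### 1.1. Contributions

- We characterise the paths along which the lift is harmless for all flocks. Along any other path, it fails as soon as the spacing is a small enough multiple of the time step (Theorem 3.1).
- We identify the critical radius for every $\varepsilon$ and $\xi$, and give a local failure criterion for a single bend (Theorem 2.3).
- We prove exact recovery and linear stability uniformly in the number and separation of the sources (Theorem 4.3).
- We show that wide, dense flocks are charged the convex envelope of the action. It never exceeds twice the kinetic energy, and we compute it on circles up to a boundary term (Theorems 3.4 and 5.1).

### 1.2. Paper outline

Section 2 sets up the problem and states the main theorem. Section 3 relates tracking to the convex envelope. Section 4 builds dual certificates, and Section 5 treats circles. Two technical lemmas are proved in the appendices.

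### 1.3. Notations

We fix $0<\varepsilon<1$ and $\xi>0$, and put
$$\ell=\xi/\sqrt{1-\varepsilon^2},\qquad R_c=\pi\ell/2 .$$
We write $e_\theta=(\cos\theta,\sin\theta)$ and $e_\theta^\perp=e_{\theta+\pi/2}$. The space $H=L^2(0,1;\mathbb R^2)$ has scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$.

Frames are taken at times $0=t_0<\dots<t_T=1$, with largest step $h$ and smallest step $\underline h$. Let $\Pi$ be the orthogonal projection of $H$ onto the space $H_\Pi$ of functions that are constant between frames. Thus $\Pi\dot y$ encodes the increments of a curve $y$ from frame to frame.

For $f\ge0$, the convex envelope $f^{**}(a)$ is the infimum of $\sum\alpha_jf(a_j)$ over finite convex combinations $a=\sum\alpha_ja_j$. A set $Z$ is *$\delta$-dense* in a disc if each point of the disc is within $\delta$ of $Z$.

## 2. Lifted tracking: a short account of the setting

### 2.1. The energy

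Let
$$G_\theta=e_\theta\otimes e_\theta+\varepsilon^{-2}e_\theta^\perp\otimes e_\theta^\perp,\qquad M_\theta=G_\theta^{-1}=\varepsilon^2I+(1-\varepsilon^2)\,e_\theta\otimes e_\theta .$$
The relaxed Reeds-Shepp action of a curve with velocity $v\in H$ and orientation $\theta\in H^1(0,1)$ is
$$w(v,\theta)=\int_0^1\big(v\cdot G_\theta v+\xi^2\dot\theta^2\big)\,dt .$$
This is the quadratic action of [2, Section 4]. It is unchanged when $\pi$ is added to $\theta$. Orientations are never observed, and neither are positions between frames, so we set
$$F(v)=\min_\theta w(v,\theta),\qquad c(a)=\min\{F(v):\Pi v=a\}\quad(a\in H_\Pi).$$

**Lemma 2.1.**

(a) The minima are attained, and $\|\cdot\|^2\le F,c\le\varepsilon^{-2}\|\cdot\|^2$. Both $\sqrt F$ and $\sqrt c$ are $\varepsilon^{-1}$-Lipschitz.

(b) For each $a\in H_\Pi$ there is $P\in H_\Pi$, with $\|P\|\le\varepsilon^{-2}\|a\|$, such that
$$c(a+b)\le c(a)+2\langle P,b\rangle+\varepsilon^{-2}\|b\|^2\qquad\text{for all }b\in H_\Pi .$$

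(c) We have $c(\Pi v)\le F(v)$, and $c(\Pi v)\to F(v)$ as $h\to0$.

The proof is in Appendix A. By (a), the convex functions $F^{**}$ and $c^{**}$ are locally bounded. They are therefore continuous and have a subgradient at every point.

We work in the whole plane and in the most favourable situation for the method, where each frame $\rho_i$ is known exactly. The tracking problem is
$$\mathcal A=\min\Big\{\int w(\dot y,\theta)\,d\sigma(y,\theta)\ :\ y(t_i)\text{ has law }\rho_i\text{ under }\sigma,\ 0\le i\le T\Big\},\tag{2.1}$$
where $\sigma$ ranges over probability measures on lifted curves. For finitely supported frames, this is the finite linear programme
$$\mathcal A=\inf\ \mathbb E\,c(\Pi\dot Y)\tag{2.2}$$
over random polygons $Y$ such that $Y(t_i)$ has law $\rho_i$. We use (2.2) as the definition of $\mathcal A$ for general frames with finite second moments.

### 2.2. Flocks and the critical radius

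Let $x\in H^1(0,1;\mathbb R^2)$ be a path and $Z\subset\mathbb R^2$ a set of $N$ points. The *flock* $Z$ following $x$ consists of the sources $t\mapsto z+x(t)$, $z\in Z$. They never meet, and their frames are
$$\rho_i=\frac1N\sum_{z\in Z}\delta_{z+x(t_i)} .$$
A curve through the frames is *correctly linked* if it visits the same source in each of them, that is, if $\Pi\dot y=\Pi\dot x$. The correct linking costs $c(\Pi\dot x)$.

**Definition 2.2.** A flock is *tracked* if every minimiser of (2.1) is carried by correctly linked curves. It is *mistracked* if no minimiser is, which means $\mathcal A<c(\Pi\dot x)$.

A path is *safe* if there is $h_0>0$ such that, whenever $h\le h_0$, every flock following it is tracked.

A path is *unsafe* if there are $h_0,\eta,r>0$ with the following property. For equally spaced frames with $h\le h_0$, every flock that follows the path and is $\eta h$-dense in some disc of radius $r$ is mistracked.

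The frames determine the barycentre, so every admissible $\sigma$ satisfies
$$\int\Pi\dot y\,d\sigma=\Pi\dot x,\qquad\text{and hence}\qquad\mathcal A\ge c^{**}(\Pi\dot x).\tag{2.3}$$
Without the lift, the cost $c(a)=\|a\|^2$ is strictly convex, and every flock is tracked for every path and every choice of frames. With the lift, the answer is as follows.

**Theorem 2.3 (Critical radius).** Let $x$ be a path of length $s>0$, run at constant speed. Suppose that its signed curvature $\kappa:[0,s]\to\mathbb R$ is a bounded function of arclength.

(i) If $\kappa$ is $C^1$, vanishes at both ends, and
$$R_c^2\|\kappa\|_\infty^2+3\ell^2\|\kappa'\|_\infty<1,$$
then $x$ is safe.

(ii) For each $R<R_c$ there is an angle $\Theta$, depending only on $R,\xi,\varepsilon$, such that $x$ is unsafe whenever it contains a circular arc of radius $R$ and angle larger than $\Theta$. The arc may wind several times.

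(iii) Suppose that $16\varepsilon^4(4+\ell\|\kappa\|_\infty)\le1$. If for some $r_0\in[2\ell,s-2\ell]$
$$\Big|\int_0^s\kappa(r)\,\operatorname{sech}^3\!\Big(\frac{r-r_0}{\ell}\Big)\,dr\Big|>1+5\varepsilon^4,$$
then $x$ is unsafe.

An arc of radius $R>R_c$ and of any angle can be completed into a path satisfying (i), by letting the curvature decrease slowly to zero on both sides. So (i) and (ii) determine the threshold exactly, for every $\varepsilon$.

Part (iii) shows that a single bend can be enough. Since $\int_{\mathbb R}\operatorname{sech}^3=\pi/2$, its left side is close to $R_c/R$ in the middle of a long arc. For a quarter circle of radius $\ell$ between two straight segments of length $2\ell$, it is about $1.21$. That path is therefore unsafe for all $\varepsilon\le1/3$.

## 3. Rigid motions: an insight from the convex envelope

### 3.1. One spurious track is enough

**Theorem 3.1 (Dichotomy).** Fix the frames and let $a=\Pi\dot x$.

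(i) If $c(a)=c^{**}(a)$, the correct linking is optimal for every flock.

(ii) Suppose that $c(a)>c^{**}(a)$. Choose $\gamma,B>0$ and a finite convex combination with
$$\sum\alpha_jb_j=0,\qquad\|b_j\|\le B,\qquad\sum\alpha_jc(a+b_j)\le c(a)-\gamma .$$
There is $\eta>0$, depending only on $\gamma$, $B$, $\varepsilon$ and an upper bound for $\|a\|$, such that every flock that is $\eta\underline h$-dense in a disc of radius $B$ is mistracked. The cheaper reconstruction can be taken to consist of $N$ curves of equal mass.

*Proof.* Part (i) is (2.3). For (ii), take $P$ from Lemma 2.1(b) and put
$$g(b)=c(a+b)-c(a)-2\langle P,b\rangle .$$
Then $g(b)\le\varepsilon^{-2}\|b\|^2$ for all $b$. On the ball of radius $B+2$, the function $g$ is Lipschitz with constant $C=\varepsilon^{-2}(4\|a\|+2B+4)$. Since $\sum\alpha_jg(b_j)\le-\gamma$, one of the $b_j$, which we call $b$, satisfies $g(b)\le-\gamma$.

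Let $0<\eta\le1$ and $\delta=\eta\underline h$, and suppose that $Z$ is $\delta$-dense in the closed disc of centre $z_*$ and radius $B$. The points $d_i=z_*+\int_0^{t_i}b$ lie in this disc. Choose $z_i\in Z$ with $|z_i-d_i|\le\delta$.

Cut the segment $[d_{i-1},d_i]$ into $n_i\le1+|d_i-d_{i-1}|/\delta$ pieces of length at most $\delta$. Replace each subdivision point by a point of $Z$ within distance $\delta$, using $z_{i-1}$ and $z_i$ at the ends, and erase loops. This gives a chain of distinct points of $Z$ from $z_{i-1}$ to $z_i$, with at most $n_i$ steps, each of length at most $3\delta$. Let $\pi_i$ be the permutation of $Z$ that sends $z_{i-1}$ to $z_i$, sends every other point of the chain to its predecessor, and fixes the rest of $Z$.

For $z\in Z$, consider the polygon through the points $\pi_i\circ\dots\circ\pi_1(z)+x(t_i)$, and write its velocity as $a+b^z$. These $N$ polygons reproduce the frames, and $\sum_zb^z=0$.

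The polygon starting at $z_0$ satisfies $\|b^{z_0}-b\|\le2\eta$. The others only make short steps. Using $T\underline h\le1$ and $\sum|d_i-d_{i-1}|\le B$, we get
$$\sum_{z\ne z_0}\|b^z\|^2\le\sum_in_i\frac{9\delta^2}{\underline h}\le9\eta(\eta+B).$$
Therefore
$$\sum_z\big(c(a+b^z)-c(a)\big)=\sum_zg(b^z)\le-\gamma+2C\eta+9\varepsilon^{-2}\eta(\eta+B),$$
which is negative for small $\eta$. ∎

**Corollary 3.2.** If $F(\dot x)>F^{**}(\dot x)$, then $x$ is unsafe.

*Proof.* Take a finite convex combination $\dot x=\sum\alpha_jv_j$ with $\sum\alpha_jF(v_j)\le F(\dot x)-2\gamma$, where $\gamma>0$. By Lemma 2.1(c), for small $h$ we have $\sum\alpha_jc(\Pi v_j)\le c(\Pi\dot x)-\gamma$. Apply Theorem 3.1 with $b_j=\Pi(v_j-\dot x)$ and $B=\max_j\|v_j-\dot x\|$. The constants do not depend on the frames. ∎

**Remark 3.3.** The order $h$ of the spacing cannot be improved. Indeed, a flock is tracked whenever its points are more than $(1+\varepsilon^{-1})\max_i|x(t_i)-x(t_{i-1})|$ apart.

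To see this, note that $|\Pi\dot y|>\varepsilon^{-1}|a|$ on each time step where a curve $y$ changes source. Replacing $\dot y$ by $a$ on these steps, with the same orientation, strictly lowers the action. So every wrongly linked curve costs more than $c(a)$.

### 3.2. Wide flocks pay the convex envelope

**Theorem 3.4.** Fix the frames. Let $z_1,z_2,\dots$ be independent samples of an absolutely continuous law $\nu$ on $\mathbb R^2$ with finite second moment. Let $\mathcal A_{N,S}$ be the value of (2.1) for the flock $\{Sz_1,\dots,Sz_N\}$ following $x$. Almost surely,
$$\lim_{S\to\infty}\ \lim_{N\to\infty}\mathcal A_{N,S}=c^{**}(\Pi\dot x).$$

*Proof.* Put $a=\Pi\dot x$. The quantity $\sqrt{\mathcal A}$ is a Lipschitz function of the frames for the Wasserstein distance $W_2$. To see this, glue an admissible polygon to optimal couplings between the old and new frames, then use the Lipschitz bound on $\sqrt c$ and Minkowski's inequality.

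Almost surely, the empirical measures of the $z_j$ converge to $\nu$ in $W_2$. So the inner limit is the value $\mathcal A_S$ for the frames $\operatorname{law}(Sz+x(t_i))$, where $z\sim\nu$. By (2.3), $\mathcal A_S\ge c^{**}(a)$.

For the upper bound, let $b$ be a random element of $H_\Pi$, independent of $z$, with mean zero and finitely many values. Put $d_i=\int_0^{t_i}b$. The polygon through the points $Sz+x(t_i)+d_i$ has mean cost $\mathbb E\,c(a+b)$, which can be made arbitrarily close to $c^{**}(a)$. It remains to show that its frames approach the prescribed ones as $S\to\infty$. After scaling, this amounts to
$$W_2(\nu_r,\nu)=o(r)\quad\text{as }r\to0,\qquad\text{where }\nu_r=\operatorname{law}(z+rd)\text{ and }d=d_i .$$

The curve $r\mapsto\nu_r$ solves the continuity equation with the uniformly bounded velocity $V_r(y)=\mathbb E[d\mid z+rd=y]$. Let $f$ be the density of $\nu$. Since $\mathbb Ed=0$ and translations are continuous in $L^1$,
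$$\int|V_r|\,d\nu_r=\int\big|\mathbb E\big[d\,(f(y-rd)-f(y))\big]\big|\,dy\longrightarrow0 .$$
Hence $\|V_r\|_{L^2(\nu_r)}\to0$. We conclude with the bound $W_2(\nu_r,\nu)\le\int_0^r\|V_{r'}\|_{L^2(\nu_{r'})}\,dr'$ of [1, Theorem 8.3.1]. ∎

The envelope penalises curvature only mildly. Put $P=2v/(1+\varepsilon^2)$, and consider the two velocities $M_0P$ and $M_{\pi/2}P$ with the constant orientations $0$ and $\pi/2$. Their mean is $v$, and their mean action gives
$$\|v\|^2\le F^{**}(v)\le\frac2{1+\varepsilon^2}\|v\|^2,\tag{3.1}$$
whatever the value of $\xi$. A similar obstruction applies to other lifts.

**Corollary 3.5.** In (2.2), replace $c$ by any cost $\tilde c\ge0$ on $H_\Pi$ such that $\sqrt{\tilde c}$ is Lipschitz. The correct linking is optimal for all flocks along all paths if and only if $\tilde c$ is convex. In that case, if $\tilde c(a)\le\|a\|^2$ for motions along either coordinate axis, then $\tilde c(a)\le2\|a\|^2$ for all $a$.

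*Proof.* The proofs of (2.3) and of Theorem 3.4 use nothing else about $c$. For the last claim, write $a=(a_1,a_2)$ as the midpoint of $(2a_1,0)$ and $(0,2a_2)$. ∎

## 4. Dual certificates and the critical radius

### 4.1. From certificates to exact recovery

For $P\in H$, define
$$J_P(\theta)=\int_0^1\big(\ell^2\dot\theta^2-(P\cdot e_\theta)^2\big)\,dt .$$
Completing the square in $v$ gives the identity
$$w(v,\theta)=2\langle P,v\rangle-\varepsilon^2\|P\|^2+(1-\varepsilon^2)J_P(\theta)+\big\|G_\theta^{1/2}(v-M_\theta P)\big\|^2 .\tag{4.1}$$
We set
$$D_v(P)=2\langle P,v\rangle-\varepsilon^2\|P\|^2+(1-\varepsilon^2)\min J_P .$$
The function $P\mapsto\min J_P$ is concave and locally Lipschitz. So $D_v$ is continuous and strongly concave.

**Lemma 4.1.** We have $F^{**}(v)=\max_PD_v(P)$, and $c^{**}(\Pi v)\to F^{**}(v)$ as $h\to0$. If $w(v,\theta)=F^{**}(v)$, then $\theta$ minimises $J_P$ for $P=G_\theta v$.

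*Proof.* By (4.1), $\min_{v'}\big(F(v')-2\langle P,v'\rangle\big)=D_0(P)$. Hence $D_v(P)\le F^{**}(v)$, with equality when $2P$ is a subgradient of $F^{**}$ at $v$. Fix such a $P$.

The quantity $D_v(\Pi P)$ is an affine function of $\Pi v$ which lies below $c$. Therefore
$$F^{**}(v)\ge c^{**}(\Pi v)\ge D_v(\Pi P)\longrightarrow F^{**}(v).$$
Finally, if $w(v,\theta)=D_v(P)$, then (4.1) forces $v=M_\theta P$ and $J_P(\theta)=\min J_P$. ∎

Write $|\phi|_\pi=\min_{k\in\mathbb Z}\|\phi-k\pi\|_{H^1}$. We say that $P$ is *$m$-regular at $\theta$*, for some $m>0$, if
$$J_P(\theta+\phi)-J_P(\theta)\ge m|\phi|_\pi^2\qquad\text{for all }\phi\in H^1(0,1).$$

**Lemma 4.2.** We have $|\phi|_\pi^2\le5\int_0^1(\dot\phi^2+\sin^2\phi)$. Moreover, if $P$ is $m$-regular at $\theta$, then every $\tilde P$ close enough to $P$ in $H$ is $(m/8)$-regular at some $\tilde\theta$.

The proof is in Appendix B. The next theorem applies to arbitrary sources, and not only to flocks.

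**Theorem 4.3 (Recovery and stability).** Suppose that $\dot x=M_\theta P$, where $P$ is $m$-regular at $\theta$. There are $h_0,C>0$, depending only on $x,\varepsilon,\xi$, with the following property. Let $h\le h_0$, and let $x^1,\dots,x^N\in H^1$ be any trajectories with mean velocity $\dot x$. Then every minimiser $\sigma$ of (2.1) for their frames satisfies
$$\int\|\Pi(\dot y-\dot x)\|^2\,d\sigma\le\frac CN\sum_{j=1}^N\|\Pi(\dot x^j-\dot x)\|^2 .$$
In particular, $x$ is safe.

*Proof.* Put $v=\dot x$ and $a=\Pi v$. By (4.1), $w(v,\theta)=D_v(P)$, so $P$ maximises $D_v$ on $H$. Let $P_h$ maximise $D_v$ on $H_\Pi$. Strong concavity gives
$$\varepsilon^2\|P_h-P\|^2\le D_v(P)-D_v(P_h)\le D_v(P)-D_v(\Pi P)\longrightarrow0\quad\text{as }h\to0 .$$
So for small $h$, the certificate $P_h$ is $(m/8)$-regular at some $\theta_h$. Put $v_h=M_{\theta_h}P_h$.

We first check that $\Pi v_h=a$. Let $Q\in H_\Pi$, and let $\theta^r$ minimise $J_{P_h+rQ}$. By regularity, $|\theta^r-\theta_h|_\pi\to0$ as $r\to0$. Moreover,
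$$0\ge D_v(P_h+rQ)-D_v(P_h)\ge2r\langle Q,v-M_{\theta^r}P_h\rangle-r^2\|Q\|^2 .$$
Letting $r\to0$ from both sides gives $\langle Q,v-v_h\rangle=0$, as required.

Now apply (4.1) with $P_h$. For all $(v',\vartheta)$,
$$
\begin{aligned}
w(v',\vartheta)-w(v_h,\theta_h)-2\langle P_h,v'-v_h\rangle&\ge(1-\varepsilon^2)\tfrac m8|\vartheta-\theta_h|_\pi^2+\|v'-M_\vartheta P_h\|^2\\
&\ge m_1\|v'-v_h\|^2 .
\end{aligned}
$$
The last step uses
$$\|M_\vartheta P_h-v_h\|\le\|\sin(\vartheta-\theta_h)\|_\infty\|P_h\|\le2|\vartheta-\theta_h|_\pi\|P_h\|,$$
so $m_1>0$ does not depend on the frames.

It follows that $c(a)=w(v_h,\theta_h)$ and that, for $b\in H_\Pi$,
$$m_1\|b\|^2\le c(a+b)-c(a)-2\langle P_h,b\rangle\le\varepsilon^{-2}\|b\|^2 .$$
The upper bound comes from the competitor $(v_h+b,\theta_h)$. Integrate the lower bound against $\sigma$, and average the upper bound over the true trajectories. The linear terms vanish in both cases. As $\sigma$ is optimal, the claim holds with $C=1/(m_1\varepsilon^2)$. ∎

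### 4.2. An exact expansion around a critical orientation

Let $x$ be as in Theorem 2.3, so that $\dot x=s\,e_\tau$ with $\tau$ Lipschitz. In the rest of this section, primes on angles denote derivatives in $\varsigma=st/\ell\in[0,\Lambda]$, where $\Lambda=s/\ell$. Thus $\tau'=\ell\kappa$.

Given $\theta$, put $\psi=\tau-\theta$ and $P=G_\theta\dot x$. Then
$$P=s\,(u\,e_\theta+\lambda\,e_\theta^\perp),\qquad u=\cos\psi,\qquad\lambda=\varepsilon^{-2}\sin\psi .$$
The orientation $\theta$ is a critical point of $J_P$ if and only if
$$\theta''=-u\lambda,\qquad\theta'(0)=\theta'(\Lambda)=0 .\tag{4.2}$$

**Lemma 4.4.** If (4.2) holds, then $J_P(\theta+\phi)-J_P(\theta)=s\ell\,\mathcal Q(\phi)$, where
$$\mathcal Q(\phi)=\int_0^\Lambda\Big(\phi'^2+4\theta'\phi'\sin^2\phi+(u^2-\lambda^2)\sin^2\phi\Big)\,d\varsigma .$$

*Proof.* We have $P\cdot e_{\theta+\phi}=s(u\cos\phi+\lambda\sin\phi)$. So the difference, divided by $s\ell$, equals
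$$\int_0^\Lambda\Big(\phi'^2+2\theta'\phi'+(u^2-\lambda^2)\sin^2\phi-u\lambda\sin2\phi\Big)\,d\varsigma .$$
By (4.2), $-\int u\lambda\sin2\phi=\int\theta''\sin2\phi=-2\int\theta'\phi'\cos2\phi$. ∎

### 4.3. Gentle paths are safe

*Proof of Theorem 2.3(i).* We first solve (4.2). Put $\chi=\|\tau''\|_\infty=\ell^2\|\kappa'\|_\infty$, so that $\chi<1/3$. Since $\tau'$ vanishes at both ends, (4.2) reads
$$-\psi''+\varepsilon^{-2}\sin\psi\cos\psi=-\tau'',\qquad\psi'(0)=\psi'(\Lambda)=0 .$$
Define $\psi_0\in[0,\pi/4)$ by $\sin\psi_0\cos\psi_0=\varepsilon^2\chi$. The constants $-\psi_0$ and $\psi_0$ are a subsolution and a supersolution, so there is a $C^2$ solution with $|\psi|\le\psi_0$.

For this solution, $|u\lambda|\le\chi$ and $u^2\ge1/2$. Hence $\lambda^2\le2\chi^2$ and $\sin^2\psi\le2\chi^2$, which gives $u^2-\lambda^2\ge1-4\chi^2$.

Differentiating (4.2) yields $\theta'''=\varepsilon^{-2}\cos(2\psi)(\theta'-\tau')$, with $\cos2\psi>0$. By the maximum principle, $|\theta'|\le\ell\|\kappa\|_\infty$.

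Next we bound $\mathcal Q$ from below. The function
$$\Psi(\phi)=\int_0^\phi\Big(\frac\pi2|\sin\zeta|-2\sin^2\zeta\Big)\,d\zeta$$
is odd and $\pi$-periodic. We claim that $|\Psi(\phi)|\le\frac\pi4\sin^2\phi$. It suffices to work on $[0,\pi/2]$. There $\Psi$ increases and then decreases to $\Psi(\pi/2)=0$, so $\Psi\ge0$. Also,
$$\frac d{d\phi}\Big(\frac\pi4\sin^2\phi-\Psi\Big)=\sin\phi\,\Big(\frac\pi2\cos\phi+2\sin\phi-\frac\pi2\Big)\ge0,$$
which proves the claim.

In $\mathcal Q$, write $4\phi'\sin^2\phi=\pi\phi'|\sin\phi|-2(\Psi\circ\phi)'$ and integrate the last term by parts, using (4.2). This gives
$$\mathcal Q(\phi)\ge\int_0^\Lambda\Big(\phi'+\frac\pi2\theta'|\sin\phi|\Big)^2+\Big(u^2-\lambda^2-\frac\pi2|u\lambda|-\frac{\pi^2}4\theta'^2\Big)\sin^2\phi\ d\varsigma .$$
The coefficient of $\sin^2\phi$ is at least
$$1-4\chi^2-\frac\pi2\chi-R_c^2\|\kappa\|_\infty^2\ \ge\ 1-3\chi-R_c^2\|\kappa\|_\infty^2\ >\ 0 .$$
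Since $\theta'$ is bounded, $\mathcal Q(\phi)$ controls $\int(\phi'^2+\sin^2\phi)$. By Lemma 4.2, $P$ is regular at $\theta$, and Theorem 4.3 applies. ∎

### 4.4. A sharp bend is unsafe

*Proof of Theorem 2.3(iii).* We assume $F(\dot x)=F^{**}(\dot x)$ and show that the integral in the statement is at most $1+5\varepsilon^4$. The result then follows from Corollary 3.2.

Let $\theta$ be optimal for $F(\dot x)$. By Lemma 4.1 it minimises $J_P$, so (4.2) holds and $\mathcal Q\ge0$. For $\varsigma_0\in[0,\Lambda]$, put $W=\operatorname{sech}(\varsigma-\varsigma_0)$. Test $\mathcal Q$ with the two kinks $\phi=2\arctan e^{\pm(\varsigma-\varsigma_0)}$, for which $\sin\phi=W$ and $\phi'=\pm W$. With all integrals taken over $[0,\Lambda]$, we obtain
$$4\Big|\int\theta'W^3\Big|+\int\lambda^2W^2\le2\int W^2\le4 .\tag{4.3}$$

This inequality bounds $\theta'$. By (4.2), (4.3) and the Cauchy-Schwarz inequality,
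$$|\theta'(\varsigma)-\theta'(\varsigma_0)|\le2\Big(\int_0^{|\varsigma-\varsigma_0|}\cosh^2\Big)^{1/2}\le\frac2{W(\varsigma)} .$$
Hence $|\theta'(\varsigma_0)|\int W^3\le\frac52\int W^2$. The substitution $y=\tanh(\varsigma-\varsigma_0)$ shows that $\int W^3\ge\frac\pi4\int W^2$, because $\sqrt{1-y^2}$ is decreasing on $[0,1]$ with mean $\pi/4$. So $|\theta'|\le10/\pi<4$ everywhere. By hypothesis,
$$|\psi'|\le4+\ell\|\kappa\|_\infty\le\frac1{16\varepsilon^4}.$$

Now take $\varsigma_0=r_0/\ell$, and put $X^2=\int W^2\sin^2\psi=\varepsilon^4\int\lambda^2W^2$. We integrate the identity
$$\tau'=\theta'+\tfrac12(\sin2\psi)'+2\psi'\sin^2\psi$$
against $W^3$. The first term is bounded by (4.3). For the second, we integrate by parts and use the Cauchy-Schwarz inequality with $\int_{\mathbb R}\operatorname{sech}^4\tanh^2=4/15$. The third is at most $X^2/(8\varepsilon^4)$. Altogether,
$$\Big|\int\tau'W^3\Big|\le\frac12\Big(\int W^2+W(0)^3+W(\Lambda)^3\Big)+\sqrt{\frac{12}5}\,X-\frac{X^2}{8\varepsilon^4}.$$

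For $y\ge2$ we have $1-\tanh y\ge\frac12\operatorname{sech}^2y\ge\operatorname{sech}^3y$. So the first term on the right is at most $1$. The remaining two terms sum to at most $\frac{24}5\varepsilon^4$. The left side is the integral in the statement. ∎

**Remark 4.5.** The end conditions in (i), and some regularity of $\kappa$, are needed for any criterion that is uniform in $\varepsilon$.

Suppose that $F(\dot x)=F^{**}(\dot x)$ along a sequence $\varepsilon\to0$. Inequality (4.3) holds for every $\varepsilon$, and it bounds $\lambda$ in $L^2$. Thus $\theta$ is bounded in $H^2$ modulo $\pi$, and $\sin\psi\to0$ in $L^2$. Along a subsequence, $\theta$ converges in $C^1$ to $\tau$ modulo $\pi$. So $\kappa$ belongs to $H^1$ and vanishes at both ends.

Consequently, a path whose curvature jumps, or is non-zero at an end, is unsafe for all small $\varepsilon$.

## 5. An explicit illustration: flocks on a circle

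### 5.1. The ghost trajectories

Let $v(t)=s\,e_{\omega t}$, where $\omega>0$, and suppose that the radius $R=s/\omega$ is smaller than $R_c$. For $0<k<1$, put
$$\Delta(\phi)=\sqrt{1-k^2\cos^2\phi},\qquad\mathsf K=\int_0^{\pi/2}\frac{d\phi}\Delta,\qquad\mathsf E=\int_0^{\pi/2}\Delta\,d\phi,\qquad\mu=\frac{\mathsf K-\mathsf E}{k^2\mathsf K}.$$
The number $\mu$ is the mean of $\cos^2\phi$ for the weight $1/\Delta$. This weight increases with $\cos^2\phi$, so $\frac12\le\mu<1$.

Choose $k$ such that
$$\frac R{R_c}=\frac k{\mathsf E}\big(\varepsilon^2+(1-\varepsilon^2)\mu\big).\tag{5.1}$$
This is possible because the right side is continuous and tends to $0$ and $1$ at the two ends of $(0,1)$. Finally, set
$$q=\frac{\omega R_c}{\mathsf E},\qquad p=kq,\qquad\bar w=2ps-\varepsilon^2p^2+\xi^2\omega^2-(1-\varepsilon^2)q^2 .$$
Equation (5.1) says that $p-s=p(1-\varepsilon^2)(1-\mu)$, which is positive.

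**Theorem 5.1.** For this circular motion,
$$\bar w-2\pi\xi^2\omega\le F^{**}(v)\le\bar w,\qquad F(v)\ge\bar w+(p-s)^2-2\pi\xi^2\omega .$$

At fixed radius, $\bar w$ and $(p-s)^2$ are proportional to $\omega^2$. The term $2\pi\xi^2\omega$ is therefore negligible after many turns.

*Proof.* We work on an arbitrary time interval $I$, and write $w_I$ for the action on $I$. Take $P=p\,e_{\omega t}$. Given an orientation $\vartheta$, put $\phi=\omega t-\vartheta$. Then
$$\ell^2\dot\vartheta^2-(P\cdot e_\vartheta)^2=(\ell\dot\phi-q\Delta)^2+2\ell\dot\phi\,(q\Delta-\ell\omega)+\ell^2\omega^2-q^2 .$$

The mean of $q\Delta$ over a period is $2q\mathsf E/\pi=\ell\omega$. So the function
$$\Psi_k(\phi)=2(1-\varepsilon^2)\,\ell\int_0^\phi(q\Delta-\ell\omega)$$
is $\pi$-periodic, with oscillation at most $2\pi\xi^2\omega$. For any velocity $v'$, identity (4.1) on $I$ becomes
$$
\begin{aligned}
w_I(v',\vartheta)={}&|I|\bar w+2\int_IP\cdot(v'-v)+\big[\Psi_k(\phi)\big]_{\partial I}\\
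&+\int_I\Big((1-\varepsilon^2)(\ell\dot\phi-q\Delta)^2+\big|G_\vartheta^{1/2}(v'-M_\vartheta P)\big|^2\Big).
\end{aligned}\tag{5.2}
$$
Averaging over convex combinations of velocities with mean $v$ gives the lower bound on $F^{**}$.

A direct computation using (5.1) gives
$$M_\vartheta P-v=p(1-\varepsilon^2)\big((\cos^2\phi-\mu)\,e_{\omega t}-\sin\phi\cos\phi\;e_{\omega t}^\perp\big).\tag{5.3}$$
Since $\mu\ge\frac12$, it follows that
$$|M_\vartheta P-v|^2=p^2(1-\varepsilon^2)^2\big(\mu^2\sin^2\phi+(1-\mu)^2\cos^2\phi\big)\ge(p-s)^2 .\tag{5.4}$$
Taking $v'=v$ in (5.2), we obtain
$$w_I(v,\vartheta)\ge|I|\big(\bar w+(p-s)^2\big)-2\pi\xi^2\omega\qquad\text{for every }\vartheta .\tag{5.5}$$
This is the bound on $F$.

For the upper bound, let $\phi$ solve $\ell\dot\phi=q\Delta(\phi)$. It increases by $\pi$ in time $2\ell\mathsf K/q$. For $\zeta$ uniformly distributed on $[0,2\ell\mathsf K/q]$, define the *ghosts*
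$$\vartheta_\zeta(t)=\omega t-\phi(t+\zeta),\qquad v_\zeta=M_{\vartheta_\zeta}P .$$
At every time $t$, the law of $\phi(t+\zeta)$ modulo $\pi$ has density proportional to $1/\Delta$. By (5.3), $\mathbb Ev_\zeta=v$. In (5.2), the last integral vanishes for each ghost, and the boundary term has mean zero. Hence
$$\mathbb E\,w_I(v_\zeta,\vartheta_\zeta)=|I|\bar w .\tag{5.6}$$
Jensen's inequality for $F^{**}$ concludes the proof. ∎

The ghosts avoid part of the turning by reversing gear. Once per period, their speed drops from $p$ to $\varepsilon^2p$ and they pass through a near-cusp.

As $R\to0$, we have $k\to0$ and $\mathsf E=\frac\pi2\big(1-k^2/4+O(k^4)\big)$. So both $p/s$ and $\bar w/s^2$ tend to $2/(1+\varepsilon^2)$, and the constant in (3.1) is optimal.

*Proof of Theorem 2.3(ii).* After an isometry, $\dot x=s\,e_{\omega t}$ on an interval $[t_-,t_+]$. The angle of the arc is $\Theta'=\omega(t_+-t_-)$, which we may assume larger than $2$. Let $\theta$ be optimal for $F(\dot x)$, and put $I=[t_-+1/\omega,\ t_+-1/\omega]$.

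For each $\zeta$ we build a lifted curve. Its velocity is $v_\zeta$ on $I$ and $\dot x$ elsewhere. Its orientation is $\vartheta_\zeta$ on $I$. On each side of $[t_-,t_+]$, its orientation is $\theta$ plus a multiple of $\pi$. On the two remaining intervals the orientation is affine, and we choose the multiples of $\pi$ so that it changes by at most $\pi/2$ on each.

Each of these two intervals costs at most $\omega(\varepsilon^{-2}R^2+\pi^2\xi^2/4)$. The mean velocity is $\dot x$. So (5.5) and (5.6) give
$$F(\dot x)-F^{**}(\dot x)\ge\omega\Big((\Theta'-2)\Big(\frac{kR_c}{\mathsf E}-R\Big)^2-12\xi^2-\frac{2R^2}{\varepsilon^2}\Big).$$
The number $kR_c/\mathsf E-R=(p-s)/\omega$ is positive and depends only on $R,\xi,\varepsilon$. The right side is therefore positive for large $\Theta'$, and Corollary 3.2 applies. ∎

### 5.2. The error on the velocities

Mistracking is not confined to a few curves. Theorem 3.4 and Lemma 4.1 provide sequences of flocks and frames along the circle for which $h\to0$ and $\mathcal A\to F^{**}(v)$.

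**Corollary 5.2.** Along any such sequence, the minimisers $\sigma$ of (2.1) satisfy
$$\liminf\ \frac1s\Big(\int\|\dot y-v\|^2\,d\sigma\Big)^{1/2}\ge\frac ps-1-\frac\xi R\sqrt{\frac{2\pi}\omega}.$$

*Proof.* The mean velocity $\bar v=\int\dot y\,d\sigma$ is bounded in $H$ and satisfies $\Pi\bar v=\Pi v$. Hence
$$\langle P,\bar v-v\rangle=\langle P-\Pi P,\bar v-v\rangle\longrightarrow0 .$$
Integrating (5.2) against $\sigma$ and using $F^{**}(v)\le\bar w$, we get
$$\limsup\int\|\dot y-M_\vartheta P\|^2\,d\sigma(y,\vartheta)\le2\pi\xi^2\omega .$$
The claim follows from (5.4) and the triangle inequality. ∎

For example, take $\xi=1$ and $\varepsilon=0.05$, as in [2]. Then $R_c\approx1.57$. The value $k^2=1/2$ corresponds to $R\approx0.45$ and $p/s\approx1.84$. Over many turns of this circle, the root-mean-square velocity error for a wide, dense flock is thus asymptotically at least 83% of the true speed. The unlifted method links the same data perfectly.

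This does not contradict the experiments of [2], which involve only two or three sources.

## 6. Conclusion and outlook

The parameter $\xi$ is not only a weight on curvature. It also fixes a turning radius $R_c$ below which the lifted energy explains a dense rigid motion by trajectories that do not exist. For dense data, $\xi$ should therefore be chosen so that $R_c$ stays below the smallest expected radius of curvature. Above this radius, and under the hypotheses of Theorem 2.3(i), recovery is exact however crowded the frames are.

Our results concern the planar, balanced problem with exactly known frames. We have not treated blur, noise or varying amplitudes, and the time step $h_0$ in Theorem 4.3 is not explicit.

Corollary 3.5 suggests a remedy. Replace $e_\theta\otimes e_\theta$ by an arbitrary positive semidefinite matrix $Q$ of trace one, and use the action
$$\int_0^1\Big(v\cdot\big(\varepsilon^2I+(1-\varepsilon^2)Q\big)^{-1}v+\frac{\xi^2}2|\dot Q|^2\Big)\,dt,$$
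where $|\cdot|$ is the Frobenius norm. This agrees with $w$ on rank-one matrices. It is jointly convex in $(v,Q)$, so the correct linking of any flock is optimal for it. We leave open how well it untangles crossings.

## Appendix A. Elementary properties of the reduced costs

*Proof of Lemma 2.1.* We may normalise $\theta(0)\in[0,\pi]$. The sublevel sets of $w$ are then bounded in $H\times H^1$. Weak convergence in $H^1$ implies uniform convergence, so $w$ is sequentially weakly lower semicontinuous, and the minima are attained.

The bounds in (a) follow from $I\le G_\theta\le\varepsilon^{-2}I$, using a constant orientation for the upper one. The Lipschitz property is inherited from
$$\big|\sqrt{w(v+b,\theta)}-\sqrt{w(v,\theta)}\big|\le\varepsilon^{-1}\|b\| .$$

For (b), let $(v,\theta)$ be optimal for $c(a)$. Expand $w(v+b,\theta)$ and take $P=\Pi G_\theta v$. Then $\|P\|^2\le\varepsilon^{-2}c(a)\le\varepsilon^{-4}\|a\|^2$.

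In (c), the inequality is immediate. Let $(v_h,\theta_h)$ be optimal for $c(\Pi v)$. For $f\in H$ we have $\langle v_h,\Pi f\rangle=\langle v,\Pi f\rangle$, and $\Pi f\to f$ as $h\to0$. Since $v_h$ is bounded, it converges weakly to $v$. Lower semicontinuity gives $\liminf c(\Pi v)\ge F(v)$. ∎

## Appendix B. Stability of regular certificates

*Proof of Lemma 4.2.* At a point where $|\sin\phi|$ is minimal, $\phi$ is within $\frac\pi2\|\sin\phi\|_{L^2}$ of some $k\pi$. Hence
$$\|\phi-k\pi\|_\infty\le\frac\pi2\|\sin\phi\|_{L^2}+\|\dot\phi\|_{L^2},$$
and the first claim follows from the Cauchy-Schwarz inequality.

The functional $J_P$ is $C^2$ on $H^1$, and its Hessian at $\theta$ is at least $2m\|\cdot\|_{H^1}^2$. Choose $\varrho>0$ such that the Hessian is at least $\frac32m\|\cdot\|_{H^1}^2$ on the closed ball $\mathcal B$ of centre $\theta$ and radius $\varrho$.

As $\tilde P\to P$ in $H$, we have $\tilde P\otimes\tilde P\to P\otimes P$ in $L^1$. So $J_{\tilde P}-J_P$ and its Hessian tend to zero uniformly on $H^1$. For $\tilde P$ close to $P$, the Hessian of $J_{\tilde P}$ is therefore at least $m\|\cdot\|_{H^1}^2$ on $\mathcal B$, and $|J_{\tilde P}-J_P|\le m\varrho^2/16$ everywhere.

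If $|\vartheta-\theta|_\pi\ge\varrho/2$, then
$$J_{\tilde P}(\vartheta)-J_{\tilde P}(\theta)\ge m|\vartheta-\theta|_\pi^2-\frac{m\varrho^2}8\ge\frac m2|\vartheta-\theta|_\pi^2 .\tag{B.1}$$
So $J_{\tilde P}$ has a global minimiser $\tilde\theta$ with $\|\tilde\theta-\theta\|_{H^1}<\varrho/2$.

If $|\vartheta-\theta|_\pi\le\varrho$, we shift $\vartheta$ into $\mathcal B$ by a multiple of $\pi$. Strong convexity then gives
$$J_{\tilde P}(\vartheta)-J_{\tilde P}(\tilde\theta)\ge\frac m2|\vartheta-\tilde\theta|_\pi^2 .$$
Otherwise $|\vartheta-\tilde\theta|_\pi\le2|\vartheta-\theta|_\pi$, and (B.1) gives the same inequality with $m/8$ in place of $m/2$. ∎
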